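# How Dense Must a Network Be to Reveal How Its Unknown Mechanisms Combine?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two network mechanisms may combine by adding their edge probabilities or by taking the union of their edges. Papamichalis and Ruane showed that, for known mechanisms, one graph on $n$ vertices decides between these rules once its mean degree is much larger than $n^{1/3}$. We determine the threshold when the mechanisms are unknown dot-product layers of rank at most $r\ge2$. The layers are assumed to have a common scale and not to be collinear. The union is assumed to be separated from positive semidefinite kernels by the order of its overlap term. If each layer has bounded condition number, a uniformly consistent test exists exactly when the mean degree is much larger than $n^{(4r+1)/(6r+3)}$, which is already $n^{3/5}$ at rank two. Without that condition the threshold is $n^{(8r-7)/(12r-9)}$. Both results are cases of one formula, indexed by the number of small eigenvalues of the sum of the layers, whose exponents $1/3,5/9,3/5,\dots$ increase to $2/3$. The lower bounds hold against all tests. A polynomial-time test attains them with no logarithmic loss.

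## 1 Introduction

A friendship may arise through work or through a neighbourhood, and the observed network records the tie without its cause. Suppose the two causes propose edge-probability matrices $G_1$ and $G_2$, with entries of order $\rho\to0$. An *additive* synthesis has kernel $G_1+G_2$. A *noisy-OR* synthesis takes the union of two independently drawn graphs and has kernel $G_1+G_2-G_1\odot G_2$, where $\odot$ is the entrywise product. The kernels differ by order $\rho^2$ on each dyad.

Papamichalis and Ruane (2026, Theorem 7) show that with known layers this difference is detectable exactly when $n^2\rho^3\to\infty$. Their Theorem 8 states the same threshold for fitted layers. It assumes that each layer has its own estimator, with parametric accuracy, a linear expansion and negligible bias. One would like to replace these assumptions by the structural conditions that accompany them: bounded rank, a spectral gap in each layer, a common scale and transversality. We show that this cannot be done, and we find the threshold that holds instead.

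**The obstruction.** Dot-product layers are positive semidefinite, and so is their sum. Noisy-OR can therefore be recognised by a negative eigenvalue, of order $n\rho^2$. Until the mean degree reaches $n^{2/3}$, that eigenvalue is smaller than the spectral noise $\sqrt{n\rho}$, so a test must know where to look. Products of the leading eigenvectors tell it where to start.

However, the sum $G_1+G_2$ can have small eigenvalues even when neither layer does. This happens when the layers have nearly the same latent direction. Such *weak directions* can mask the negative eigenvalue, and a test must then find its way past them. With $k$ weak directions, the available information turns out to be
$$
\mathcal I_k=n\,(n\rho^3)^{2k+1}=n^2\rho^3\cdot(n\rho^3)^{2k}.
$$

There are two main contributions.

- **A lower bound at every rank (Theorem 2).** For $r\ge2$ and $k\le2r-2$, we construct additive and noisy-OR models with layers of rank at most $r$ that no test separates when $\mathcal I_k\to0$. For $k\le r$, every layer is well conditioned.
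- **A matching test (Theorem 3).** A sample-split Krylov test detects every separated noisy-OR of bounded rank with at most $k$ weak directions when $\mathcal I_k\to\infty$. It estimates neither layer. Its level is valid in finite samples for all positive semidefinite kernels with entries in $[0,\rho]$.

**Relation to prior work.** Vallès-Català et al. (2016) introduced the recovery of block-model layers from their union. The scale $n^2\rho^3$ appears in Janson's (2010) work on asymptotic equivalence of random graphs. The closest result is the operator theory of Papamichalis and Ruane (2026), whose threshold is $\mathcal I_0$. We know of no earlier lower bound for this problem above that scale.

Both of our hypotheses contain hidden structure. Such planted-versus-planted problems have been studied through low-degree polynomials (Rush et al., 2023; Skeja et al., 2026), whereas our bounds are information-theoretic. Bakshi et al. (2020) and Needell et al. (2022) test positive semidefiniteness from exact queries, the latter by Krylov iteration. Their cost is the number of queries, while ours is the noise added by each multiplication.

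The proofs borrow four ideas. The comparison with erasure channels is the information percolation of Abbe and Boix-Adserà (2020) and Polyanskiy and Wu (2020); we prove the variant we need. Bounding a divergence by sequential revelation and posterior biases is used for geometric graphs by Liu et al. (2022). Moving an eigenvalue by changing the last diagonal entry of a tridiagonal matrix is the Gauss–Radau device (Golub, 1973). Validation on held-out vertices is used by Chen and Lei (2018).

Section 2 defines the problem, Section 3 states the results, and Section 4 discusses their limits. The supplement contains the main proofs.

## 2 Latent layers and the testing problem

### 2.1 Layers and weak directions

We observe a symmetric adjacency matrix $A$ with zero diagonal and independent entries $A_{ij}\sim\mathrm{Bernoulli}(P_{ij})$ for $i<j$. The matrix $P$ keeps its diagonal, so $\mathbb EA=P-\operatorname{diag}P$. Throughout, $\rho=\rho_n$ is known, $\rho\to0$ and $n\rho/\log n\to\infty$. Synthesis weights are absorbed into the layers. Unmarked norms are Euclidean or operator norms, and $c\in(0,1)$ is a fixed constant.

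**Definition 1 (Admissible layers).** The class $\mathcal C_r$ consists of pairs $(G_1,G_2)$ of positive semidefinite $n\times n$ matrices, of rank at most $r$ and with nonnegative entries, such that $S=G_1+G_2$ has entries at most $\rho$ and
$$
\|G_i\|_F\ge cn\rho\quad(i=1,2),\qquad \langle G_1,G_2\rangle_F\le(1-c)\|G_1\|_F\|G_2\|_F .
$$
The subclass $\mathcal C_r^{\rm wc}$ of *well-conditioned* pairs requires every nonzero eigenvalue of each layer to be at least $cn\rho$.

The displayed conditions are common scale and transversality. The first makes the mean degree of order $n\rho$.

**Definition 2 (Weak directions).** An eigenvalue of $S$ is *weak* if it lies in $(0,c^3n\rho/4)$. The class $\mathcal C_{r,k}$ consists of the pairs in $\mathcal C_r$ with at most $k$ weak eigenvalues, counted with multiplicity.

**Lemma 1.** $\mathcal C_r=\mathcal C_{r,2r-2}$ and $\mathcal C_r^{\rm wc}\subseteq\mathcal C_{r,r}$.

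*Proof.* Let $u$ be a leading unit eigenvector of $S$, and put $\Pi=I-uu^\top$. Since $0\preceq G_i\preceq S$,
$$
\|G_i-(u^\top G_iu)uu^\top\|_F^2\le2\|G_i\Pi\|_F^2\le2\operatorname{tr}(G_i)\|\Pi G_i\Pi\|\le2n\rho\,\lambda_2(S).
$$
Let $\vartheta\le\pi/2$ be the larger of the Frobenius angles that $G_1$ and $G_2$ make with $uu^\top$. Then
$$
c\le1-\cos2\vartheta=2\sin^2\vartheta\le4\lambda_2(S)/(c^2n\rho).
$$
So the top two eigenvalues of $S$ are not weak, and $\operatorname{rank}S\le2r$ gives the first claim. For a well-conditioned pair, $S\succeq G_1$ has at least $\operatorname{rank}G_1$ eigenvalues that are at least $cn\rho$. At most $\operatorname{rank}G_2$ nonzero eigenvalues remain. ∎

### 2.2 The two hypotheses

For a class $\mathcal C$ of pairs, we test
$$
H_0:\ P=G_1+G_2\qquad\text{against}\qquad H_1:\ P=G_1+G_2-G_1\odot G_2,\quad \lambda_{\min}(P)\le-cn\rho^2 .
$$
Under each hypothesis $(G_1,G_2)\in\mathcal C$ is unknown. The minimax risk $R_n(\mathcal C)$ is the infimum, over possibly randomised tests, of the sum of the worst-case type I and type II errors.

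**Remark 1 (The separation condition).** Some separation is needed, because layers with disjoint supports give the same $P$ under both operators. Our condition puts $P$ at distance of order $n\rho^2$, the size of the overlap term, from every additive model. Conversely, a noisy-OR kernel has at most $2r$ positive and $r^2$ negative eigenvalues. It is therefore within Frobenius distance $r|\lambda_{\min}(P)|$ of a positive semidefinite matrix of rank at most $2r$.

**Remark 2 (Known layers).** If the layers are known, so is a bottom unit eigenvector $z$ of their noisy-OR kernel. The statistic $z^\top Az$ has variance at most $2\rho$. Its mean is at least $-\rho$ under $H_0$ and at most $-cn\rho^2$ under $H_1$. With known layers, every alternative in this paper is thus detectable once $n^2\rho^3\to\infty$.

## 3 Operator identification with unknown layers

**Theorem 1 (Exact thresholds).** *For each $r\ge2$ there is $c_0(r)>0$ such that the following holds for $0<c\le c_0(r)$. Let $(\mathcal C,k)$ be one of*

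- *(a) $\mathcal C=\mathcal C_{r,k}$, with $0\le k\le2r-2$;*
- *(b) $\mathcal C=\mathcal C_r^{\rm wc}$, with $k=r$;*
- *(c) $\mathcal C=\mathcal C_r$, with $k=2r-2$.*

*Then $R_n(\mathcal C)\to0$ if and only if $\mathcal I_k\to\infty$, that is, if and only if*
$$
n\rho\big/n^{(4k+1)/(6k+3)}\to\infty .
$$
*If $\mathcal I_k\to0$, then $R_n(\mathcal C)\to1$.*

| Layers | $k$ | Threshold mean degree |
|---|---|---|
| No weak direction | $0$ | $n^{1/3}$ |
| At most one weak direction | $1$ | $n^{5/9}$ |
| Rank 2, well conditioned or not | $2$ | $n^{3/5}$ |
| Rank 3, well conditioned | $3$ | $n^{13/21}$ |
| Rank 3 | $4$ | $n^{17/27}$ |

The theorem is deduced in Section 3.3 from the next two results.

### 3.1 Result one: a chain of weak directions hides the operator

**Theorem 2 (Lower bound).** *Let $r\ge2$, $0\le k\le2r-2$, $c\le c_0(r)$ and $n\rho^3\to0$. For large $n$ there are priors on the null and on the alternative of $\mathcal C_{r,k}$ whose graph laws satisfy*
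$$
\mathrm{KL}(\bar{\mathbb P}_0\,\|\,\bar{\mathbb P}_1)\le C_r\{\mathcal I_k+(n\rho^3)^2\}.
$$
*If $k\le r$, both priors use only well-conditioned pairs. If $k=2r-2$, the constant $c_0$ can be taken independent of $r$.*

*Proof.* See Appendix A. ∎

The construction uses vertex sets $V_0,V_1,\dots,V_k$. The overlap term acts on the visible set $V_0$, and the other sets carry hidden random signs. The $a$th weak direction couples $V_{a-1}$ to $V_a$.

An additive model can imitate the overlap on $V_0$ by adjusting its first weak direction. This leaves a discrepancy on $V_1$, which the second weak direction moves to $V_2$, and so on. At the end, the leading discrepancy lies inside $V_k$. Each link of the chain transmits a fraction of order $n\rho^3$ of the information about a sign. A dyad in $V_k$ involves two signs, which accounts for the factor $(n\rho^3)^{2k}$.

**Remark 3 (Consequence for fitted-layer tests).** In the examples with $k\le r$, all layer entries have order $\rho$ and all nonzero layer eigenvalues have order $n\rho$. After normalisation, $G_1$, $G_2$ and $G_1\odot G_2$ are uniformly linearly independent. Each layer even equals a known matrix up to an entrywise factor $1+O(\sqrt\rho)$. So no method of fitting, splitting or debiasing gives the threshold $n^2\rho^3$ uniformly under these conditions. The first-stage hypotheses of Theorem 8 of Papamichalis and Ruane (2026) are a real restriction on the models covered.

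### 3.2 Result two: a test that attains the bound

For a vertex set $B$, let $\Pi_B$ set to zero the coordinates outside $B$. Given $r$, $k$ and a level $\alpha\in(0,1)$, the test has four steps.

1. Assign each vertex independently and uniformly to one of the folds $L,L',B_0,\dots,B_k$.
2. Let $\mathcal E$ be the span of the eigenvectors for the $2r$ largest eigenvalues of the submatrix $A_{LL}$, extended by zero. Define $\mathcal E'$ from $L'$ in the same way.
3. Starting from $\mathcal V_{-1}=\{0\}$, set, for $j=0,\dots,k$,
$$
\mathcal V_j=\Pi_{B_j}\operatorname{span}\{Aw,\ (Aw)\odot(Aw'),\ Av:\ w\in\mathcal E,\ w'\in\mathcal E',\ v\in\mathcal V_{j-1}\}.
$$
4. Put $D=(k+1)(2r+4r^2)$. Reject if some unit vector $v\in\mathcal V_k$ has $v^\top Av<-\rho-D\sqrt{2\rho/\alpha}$.

Since $\dim\mathcal V_k\le D$, the last step is an eigenvalue problem of bounded size.

**Theorem 3 (Upper bound).** *Fix $r\ge1$, $k\ge0$, $c\in(0,1)$ and $\alpha\in(0,1)$.*

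- *(a) For every $n$ and every positive semidefinite $P$ with entries in $[0,\rho]$, the test rejects with probability at most $\alpha$.*
- *(b) If $\mathcal I_k\to\infty$, its power tends to one uniformly over the alternative of $\mathcal C_{r,k}$.*

*Proof.* See Appendix B. ∎

Part (a) covers sums of any number of dot-product layers of any rank. In part (b) the weak eigenvalues may lie at arbitrary, unrelated scales.

### 3.3 The thresholds and their limit

*Proof of Theorem 1.* In each case $\mathcal C\subseteq\mathcal C_{r,k}$ by Lemma 1. If $\mathcal I_k\to\infty$, Theorem 3 gives $\limsup R_n\le\alpha$ for every $\alpha$.

Otherwise, $\mathcal I_k$ is bounded along a subsequence, and $n\rho^3\to0$ along it. The priors of Theorem 2 use pairs in $\mathcal C$. The Pinsker and Bretagnolle–Huber inequalities give
$$
R_n\ge1-\mathrm{TV}(\bar{\mathbb P}_0,\bar{\mathbb P}_1)\ge\max\{1-\sqrt{\mathrm{KL}/2},\ \tfrac12e^{-\mathrm{KL}}\}.
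$$
This is bounded away from zero, and it tends to one if $\mathcal I_k\to0$. ∎

We use one published concentration bound (Lei and Rinaldo, 2015, Theorem 5.2). If edges are independent with probabilities at most $\rho$, and $n\rho\ge\log n$, then for an absolute constant $C$,
$$
\mathbb P\{\|A-\mathbb EA\|\le C\sqrt{n\rho}\}\ge1-1/n. \tag{1}
$$

**Corollary 1 (Unrestricted rank).** *Let $\mathcal C_\infty=\bigcup_r\mathcal C_r$, with $c$ below a suitable absolute constant. If $n\rho/n^{2/3}\to\infty$, then $R_n(\mathcal C_\infty)\to0$. If $n\rho\le n^{2/3-\varepsilon}$ for a fixed $\varepsilon>0$, then $R_n(\mathcal C_\infty)\to1$.*

*Proof.* In the first case $\sqrt{n\rho}=o(n\rho^2)$. By (1), rejecting when $\lambda_{\min}(A)<-cn\rho^2/2$ is consistent. In the second case $\mathcal I_k\le n^{1-3\varepsilon(2k+1)}$. Apply Theorem 2 with $k=2r-2$ and $r$ fixed and large. ∎

## 4 Discussion

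The density needed to identify the operator depends on the spectrum of the *sum* of the layers. If the sum has no weak eigenvalues, ignorance of the layers costs nothing in order. Each weak eigenvalue can cost a factor $(n\rho^3)^2$ of information, and good conditioning of the separate layers does not prevent this. Without a rank bound, no test improves on the smallest adjacency eigenvalue by a power of $n$.

**Limitations.** The results are minimax, and particular pairs of layers can be much easier. Positive semidefiniteness excludes disassortative layers. The alternative has two layers, and the density bound $\rho$ is known. The constants grow with the rank, and we make no claim about power at moderate $n$.

**Future work.** Corollary 1 leaves a window of width $n^{o(1)}$ below $n^{2/3}$. Closing it by this method would require chains whose length grows with $n$. Indefinite layers would need a different test, since a negative eigenvalue would no longer be evidence against additivity.

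---

# Supplementary Material

## A Proof of Theorem 2: the lower bound

Put $p=\rho/6$ and $t=n\rho^3\to0$. In this appendix, $O(\cdot)$ applied to a vector or matrix is entrywise. Its constants depend only on $r$ and are uniform over the hidden signs.

### A.1 The noisy-OR models

Let $q=\max(2,k)$ if $k\le r$, and $q=2r-k$ if $k>r$. Thus $2\le q\le r$. Choose disjoint vertex sets with sizes
$$
|V_a|=\lfloor2^{-a}n/5\rfloor\ \ (0\le a\le k),\qquad |W|=\lfloor n/5\rfloor,\qquad |T_a|=\lfloor n/(5q)\rfloor\ \ (3\le a\le q).
$$
The remaining set $U$ has at least $n/5$ vertices.

Give the vertices of $V_1\cup\dots\cup V_k$ independent uniform signs $\sigma_i$. These are the only randomness in either prior. Let $\xi_0=\mathbf 1_{V_0}$. For $a\ge1$, let $\xi_a$ equal $\sigma$ on $V_a$ and zero elsewhere. Define
$$
f_1=\mathbf 1,\qquad f_2=g=\mathbf 1_W+2\xi_0,\qquad f_a=\mathbf 1_{T_a}\quad(3\le a\le q),
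$$
$$
b_a=2^k(\xi_{a-1}-2\xi_a)\quad(1\le a\le k),\qquad b_a=0\quad(a>k).
$$
Take $\theta_2=\pi/6$ and $\theta_a=\pi/4$ for $a\ne2$. For $a\le q$ put
$$
\phi_a=\sqrt p\cos\theta_a\,f_a+p\sin\theta_a\,b_a,\qquad
\psi_a=\sqrt p\sin\theta_a\,f_a-p\cos\theta_a\,b_a. \tag{S1}
$$
If $k>r$, the $k-q=2(r-q)$ vectors $pb_{q+1},\dots,pb_k$ are left over. Name half of them $\phi_{q+1},\dots,\phi_r$ and the other half $\psi_{q+1},\dots,\psi_r$.

Set $G_1=\sum\phi_a\phi_a^\top$, $G_2=\sum\psi_a\psi_a^\top$ and $P_1=G_1+G_2-G_1\odot G_2$. Then
$$
S=p\sum_{a\le q}f_af_a^\top+p^2\sum_{a\le k}b_ab_a^\top,\qquad G_i=p\Gamma_i+O(p^{3/2}), \tag{S2}
$$
where
$$
\Gamma_1=\tfrac12\sum_{a\ne2}f_af_a^\top+\tfrac34gg^\top,\qquad \Gamma_2=\tfrac12\sum_{a\ne2}f_af_a^\top+\tfrac14gg^\top .
$$
Each product $f_a\odot f_{a'}$ is zero or one of $f_1,\dots,f_q$, except for $g\odot g=g+2\xi_0$. Hence, for constants $\kappa_a$,
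$$
\Gamma_1\odot\Gamma_2=\tfrac3{16}(g+2\xi_0)(g+2\xi_0)^\top+\sum_a\kappa_af_af_a^\top. \tag{S3}
$$

**Lemma S1 (Membership).** *Let $c$ be small and $n$ large. For every $\sigma$, the pair $(G_1,G_2)$ lies in $\mathcal C_{r,k}$, and it is well conditioned if $k\le r$. This remains true if each $f_a$ is replaced by $f_a+O(p)$ and $b_1,\dots,b_k$ are replaced by arbitrary $O(1)$ vectors. For the original pair, $\lambda_{\min}(P_1)\le-np^2/100$.*

*Proof.* The ranks are at most $r$ by construction. With or without the replacement, (S2) holds with the same $\Gamma_i$. So the layer entries are at least $p/2-o(p)$, and those of $S$ are at most $5p+o(p)\le\rho$.

The matrices $\Gamma_1,\Gamma_2$ are non-proportional block matrices whose block proportions have positive limits. This gives scale and transversality.

The Gram matrix of $f_1,\dots,f_q$, divided by $n$, has a positive definite limit. So $S$ has $q$ eigenvalues of order $np$ and rank at most $q+k$. If $k\le r$, the Gram matrices of the $\phi_a$ and of the $\psi_a$, divided by $np$, also have positive definite limits. The layers are then well conditioned. All these limits depend only on $q$, which equals 2 when $k=2r-2$.

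For the last claim, take
$$
v=\sum_{a=0}^k2^{-a}\frac{\xi_a}{|V_a|}-2\frac{\mathbf 1_W}{|W|}+\omega\frac{\mathbf 1_U}{|U|},
$$
with $\omega\in[0,2]$ chosen so that $\mathbf 1^\top v=0$. Then $v$ is orthogonal to every $f_a$ and $b_a$, and $\xi_0^\top v=1$. Also $\|v\|_1\le6$ and $\|v\|^2\le(50+o(1))/n$. By (S2) and (S3), $Sv=0$ and $v^\top P_1v=-\frac34p^2+O(p^{5/2})$. ∎

The quadratic form at $v$ vanishes for $\Gamma_1$ and $\Gamma_2$ but not for $\Gamma_1\odot\Gamma_2$. This gives the linear independence stated in Remark 3.

### A.2 The additive imitation

**Lemma S2 (Moving the discrepancy along the chain).** *Let $c$ be small and $n$ large. For each $\sigma$ there is a pair in $\mathcal C_{r,k}$, well conditioned if $k\le r$, whose sum $P_0$ satisfies*
$$
\Delta:=P_0-P_1=p^2\beta\,\xi_k\xi_k^\top+p^3(\xi_kh^\top+h\xi_k^\top)+O(p^{7/2}). \tag{S4}
$$
*Here $\beta=O(1)$ and $h=O(1)$ do not depend on $\sigma$. The $(i,j)$ entries of $P_0$ and $P_1$ depend only on the signs at $i$ and $j$, and*
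$$
P_1=(\text{a matrix free of }\sigma)+p^2\sum_ab_ab_a^\top+O(p^3). \tag{S5}
$$

*Proof. Step 1: expansion.* The space $\mathcal K=\operatorname{span}(f_1,\dots,f_q,\xi_0)$ consists of the vectors that are constant on each of $W$, $V_0$, the sets $T_a$, and $U\cup V_1\cup\dots\cup V_k$. It is closed under $\odot$. Multiplying $\xi_a$ by an element of $\mathcal K$ gives a multiple of $\xi_a$. Also $\xi_a\odot\xi_a=\mathbf 1_{V_a}$, and $\xi_a\odot\xi_{a'}=0$ for $a\ne a'$. Therefore
$$
\phi_a\odot\psi_{a'}=pu+p^{3/2}u'+p^2u'',
$$
with $u\in\mathcal K$, $u'\in\operatorname{span}(\xi_0,\dots,\xi_k)$ and $u''\in\operatorname{span}(\mathbf 1_{V_0},\dots,\mathbf 1_{V_k})$. The coefficients are bounded and free of $\sigma$.

The matrix $G_1\odot G_2$ is the sum of the outer squares of these vectors. So
$$
G_1\odot G_2=p^2\,\Gamma_1\odot\Gamma_2+p^{5/2}H'+p^3H''+O(p^{7/2}),
$$
where $H''$ is a sum of terms $u'u'^\top+uu''^\top+u''u^\top$.

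To find $H'$, compare powers of $\sqrt p$ in
$$
4\,G_1\odot G_2=S\odot S-(G_1-G_2)\odot(G_1-G_2).
$$
The matrix $S$ contains only integer powers of $p$, while
$$
G_1-G_2=\tfrac p2gg^\top+p^{3/2}X+O(p^2),\qquad X=\sum_{a\le q}\sin2\theta_a\,(f_ab_a^\top+b_af_a^\top).
$$
Thus $H'=-\frac14(gg^\top)\odot X$. Each $g\odot b_a$ is a fixed multiple of $\xi_0$. So $H'$ is a sum of outer products of vectors in $\mathcal K$ and is free of $\sigma$. This proves (S5).

Let $F=[\,f_1,\dots,f_q\mid\xi_0,\dots,\xi_k\mid\mathbf 1_{V_1},\dots,\mathbf 1_{V_k}\,]$. With (S2) and (S3), the expansion gives $P_1=F\Lambda F^\top+O(p^{7/2})$. Here $\Lambda$ is symmetric and free of $\sigma$, and
$$
\Lambda=\begin{pmatrix}pI+O(p^2)&O(p^2)&O(p^3)\\O(p^2)&p^2N+O(p^{5/2})&O(p^3)\\O(p^3)&O(p^3)&0\end{pmatrix},\qquad
x^\top Nx=4^k\sum_{a=1}^k(x_{a-1}-2x_a)^2-\tfrac34x_0^2 .
$$

*Step 2: partial Cholesky factorisation.* If $x_k=0$, then $x_0=\sum_{a=1}^k2^{a-1}(x_{a-1}-2x_a)$. Cauchy–Schwarz gives $x_0^2\le\frac134^k\sum_a(x_{a-1}-2x_a)^2$. So the block of $N$ indexed by $0,\dots,k-1$ is positive definite.

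Apply $q+k$ steps of Cholesky elimination to $\Lambda$. The first $q$ pivots are $p+O(p^2)$. These steps change the middle diagonal block by $O(p^3)$, the middle–last block by $O(p^4)$, and the last diagonal block by $O(p^5)$. The next $k$ pivots are therefore positive and of order $p^2$.

Multiplying the extracted factors by $F$ gives
$$
P_0:=p\sum_{a\le q}\tilde f_a\tilde f_a^\top+p^2\sum_{a\le k}\tilde b_a\tilde b_a^\top,\qquad \tilde f_a=f_a+O(p),\quad\tilde b_a=O(1).
$$
The remaining Schur complement is indexed by $\xi_k$ and $\mathbf 1_{V_1},\dots,\mathbf 1_{V_k}$. Its $(\xi_k,\xi_k)$ entry is $O(p^2)$. The other entries in that row and column are $O(p^3)$, and the rest are $O(p^4)$. This is (S4).

Apply the construction (S1), with its allocation of leftover vectors, to $\tilde f_a$ and $\tilde b_a$. It splits $P_0$ into two layers, and Lemma S1 places them in the required class. Finally, row $i$ of $F$ depends only on the sign at $i$, and no coefficient depends on $\sigma$. ∎

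### A.3 What can be learnt about the last set

Given $\sigma$, draw two independent graphs with independent edges,
$$
A'_{ij}\sim\mathrm{Bernoulli}(2P_{1,ij}-p),\qquad A''_{ij}\sim\mathrm{Bernoulli}(p+2\Delta_{ij}).
$$
For large $n$ all these means lie in $[p/2,12p]$.

**Lemma S3 (Posterior bias).** *Let $k\ge1$, $\zeta=n\rho^5$ and $\pi=t^k+\zeta$. For distinct $i,j\in V_k$,*
$$
\mathbb E\big[\mathbb E[\sigma_j\mid A',A'']^2\big]=O(\pi),\qquad
\mathbb E\big[\mathbb E[\sigma_i\sigma_j\mid A',A'']^2\big]=O(\pi^2+t/n).
$$

*Proof. Step 1: coefficients.* Let $Y$ be an edge indicator of $A'$ or $A''$ on a dyad $\{u,v\}$. Its mean given $\sigma$ is a constant plus $\sum_\chi c_\chi\chi$. Here $\chi$ ranges over those of $\sigma_u,\sigma_v,\sigma_u\sigma_v$ that are defined. By (S4) and (S5), $c_\chi=O(p^3)$ except in two *main* cases, where $c_\chi=O(p^2)$:

- $\chi=\sigma_u\sigma_v$, with $u\in V_a$, $v\in V_{a'}$ and $|a-a'|\le1$;
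- $\chi$ is the sign of a single vertex of $V_1$.

*Step 2: replacement by erasures.* Let $\varphi$ be $\sigma_j$ or $\sigma_i\sigma_j$. Let $Z$ be any data that are independent of $Y$ given $\sigma$. Regression on a binary variable is linear. So adding $Y$ to $Z$ increases $\mathbb E[\mathbb E[\varphi\mid Z]^2]$ by
$$
\mathbb E\,\frac{\operatorname{Cov}(\varphi,Y\mid Z)^2}{\operatorname{Var}(Y\mid Z)}\le\frac{12}p\sum_\chi c_\chi^2\,\mathbb E\operatorname{Cov}(\varphi,\chi\mid Z)^2 .
$$
We used $\operatorname{Var}(Y\mid Z)\ge p/4$ and $\operatorname{Cov}(\varphi,Y\mid Z)=\sum_\chi c_\chi\operatorname{Cov}(\varphi,\chi\mid Z)$.

Consider instead an observation that selects at most one $\chi$, each with probability $12c_\chi^2/p$, and reveals its identity and value. By the same regression formula and $\operatorname{Var}(\chi\mid Z)\le1$, its gain is at least the right-hand side above. We may therefore replace all edge indicators, one at a time, by such observations without decreasing the quantity to be bounded.

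*Step 3: counting paths.* Call a pair *open* if its sign product is revealed, and a vertex *marked* if its sign is revealed. A pair is open with probability $O(t/n)$ in the main case and $O(\zeta/n)$ otherwise. A vertex is marked with probability $O(t)$ if it lies in $V_1$ and $O(\zeta)$ otherwise. The observations select independently, and none reveals two items. So the probability that a given list of distinct items is revealed is at most the product of these bounds.

Flipping all signs in an open component with no marked vertex leaves the data unchanged. Hence $\sigma_j$ has posterior mean zero unless an open path leads from $j$ to a marked vertex.

Count the final mark as one step of such a path. The paths with $\ell$ steps have total probability at most $(Ct)^\ell$. Those made only of main steps must go from $V_k$ to $V_1$, so they have $\ell\ge k$. The others contribute at most $\ell C\zeta(Ct)^{\ell-1}$. Summing over $\ell$ gives $O(t^k+\zeta)$.

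Similarly, $\sigma_i\sigma_j$ has posterior mean zero except in two events. In the first, an open path joins $i$ to $j$, which has probability at most $\sum_{\ell\ge1}(Ct)^\ell/n=O(t/n)$. In the second, vertex-disjoint open paths lead from $i$ and $j$ to marked vertices, which has probability $O(\pi^2)$. ∎

### A.4 The divergence

Let $\mathbb Q_0$ be the law of $(A',A'')$. Let $\mathbb Q_1$ be the law in which $A''$ is replaced by an independent Erdős–Rényi graph with edge probability $p$. On each dyad, choose the entry of $A'$ or of $A''$ by a fair coin. The resulting graph has law $\bar{\mathbb P}_0$ under $\mathbb Q_0$ and $\bar{\mathbb P}_1$ under $\mathbb Q_1$.

Order the dyads $e$. Data processing, the chain rule and the Bernoulli bound $\mathrm{kl}(x,p)\le(x-p)^2/\{p(1-p)\}$ give
$$
\mathrm{KL}(\bar{\mathbb P}_0\|\bar{\mathbb P}_1)\le\mathrm{KL}(\mathbb Q_0\|\mathbb Q_1)\le\frac4{p(1-p)}\sum_e\mathbb E\big[\mathbb E[\Delta_e\mid A',A''_{<e}]^2\big],
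$$
with expectations under $\mathbb Q_0$. If $k=0$, then $\Delta=O(p^2)$ gives the bound $O(n^2p^3)=O(\mathcal I_0)$.

If $k\ge1$, conditioning on all of $A''$ can only increase each term. By (S4) and Lemma S3,
$$
\mathrm{KL}\le\frac{Cn^2}p\big\{p^4(\pi^2+t/n)+p^6\pi+p^7\big\}.
$$
Now $p^6\pi\le p^4\pi^2+p^8$, $t/n=\rho^3$ and $\zeta^2=t^2\rho^4$. Hence
$$
\mathrm{KL}\le C'n^2\rho^3(t^{2k}+\rho^3)=C'(\mathcal I_k+t^2).
$$
Together with Lemmas S1 and S2, this proves Theorem 2. ∎

## B Proof of Theorem 3: the test

### B.1 Level

The space $\mathcal V_k$ is supported on $B_k$ and is computed without the dyads inside $B_k$. Condition on the folds and on all other dyads. Let $V$ be a matrix whose columns are an orthonormal basis of $\mathcal V_k$, with rows $V_i$. Then
$$
\mathbb E\|V^\top(A-\mathbb EA)V\|_F^2\le4\rho\sum_{i<j}\|V_i\|^2\|V_j\|^2\le2\rho D^2. \tag{S6}
$$
If $P\succeq0$, then $\mathbb EA\succeq-\rho I$. Markov's inequality proves part (a).

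### B.2 Notation and two error bounds

For part (b), we exhibit a vector in $\mathcal V_k$ on which the quadratic form of $P$ is sufficiently negative. The vector may depend on $P$, because the test searches the whole subspace.

Write $H=G_1\odot G_2$, which is positive semidefinite by Schur's product theorem. Put
$$
\nu=n\rho^2,\qquad M=P/\nu,\qquad\bar M=(S+H)/\nu,\qquad\eta=(n\rho)^{-1/2},\qquad\tau=\max\{1,(n\rho^3)^{-1/2}\}.
$$
Define the seminorm $\|x\|_*^2=x^\top\bar Mx$. Since $\|H\|\le\nu$,
$$
|x^\top My|\le\|x\|_*\|y\|_*,\qquad \bar M\preceq M+2I,\qquad -I\preceq M\preceq\rho^{-1}I,\qquad\bar M_{ii}\le2\eta^2. \tag{S7}
$$
The rank of $M$ is at most $d=2r+r^2$. The hypothesis $\mathcal I_k\to\infty$ gives
$$
\tau^{2k+1}=o(\sqrt n),\qquad\eta\tau^k\to0. \tag{S8}
$$
The second claim is clear if $\tau=1$. Otherwise $\tau^{2k}=o(\sqrt n/\tau)=o(n\rho^{3/2})$.

Take any sequence of alternatives. It suffices to show that every subsequence has a further subsequence along which the power tends to one. Let $(\mu_a,u_a)$ be the nonzero eigenpairs of $M$, in decreasing order. We may assume that their number is constant, and that each $\mu_a$ and each $\mu_a/\tau$ converges in $[-1,\infty]$.

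Call $\mu_a$ *large* if $\mu_a/\tau\to\infty$, and let $\mu_1,\dots,\mu_s$ be the large eigenvalues. All the others are $O(\tau)$. Among the others, call $\mu_a$ *masking* if its limit is positive or infinite. The remaining eigenvalues lie in $[-1,o(1)]$.

Since $S-\nu I\preceq P\preceq S$ and $\rho\tau\to0$, each eigenvalue of $S$ that is at least $c^3n\rho/4$ yields a large eigenvalue. Also $M$ has at most $\operatorname{rank}S$ positive eigenvalues. So at most $k$ eigenvalues are masking.

For a fold $B$, put $J_B=(k+3)\Pi_B$. Let $\mathcal F$ be the span of all $u_a$ and all $u_a\odot u_b$. This space is deterministic and has bounded dimension.

**Lemma S4 (Sampling error and edge noise).**

*(i) Uniformly over $x\in\mathcal F$, we have $\|J_Bx-x\|_*=O_P(\eta)\|x\|$.*

*(ii) Let $B\ne B'$ be folds. Let $\mathcal V$ be a subspace of bounded dimension, supported on $B'$ and determined by the folds and the dyads outside $B\times B'$. Uniformly over $v\in\mathcal V$, the vector $\epsilon=J_B(A-P)v/\nu$ satisfies*
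$$
\|\epsilon\|=O_P(\tau)\|v\|,\qquad\|\epsilon\|_*=O_P(\eta\tau)\|v\|.
$$

*Proof.* It suffices to treat the vectors of an orthonormal basis. For (i),
$$
\mathbb E\|J_Bx-x\|_*^2=(k+2)\sum_i\bar M_{ii}x_i^2=O(\eta^2).
$$
For (ii), condition on the folds and on the dyads outside $B\times B'$. The coordinates of $\epsilon$ are independent and centred, with variances $O(\rho/\nu^2)=O(\tau^2/n)$. Both bounds follow, since $\operatorname{tr}\bar M\le2n\eta^2$. ∎

Say that $\hat x$ *tracks $x$ at order $j$* if
$$
\|\hat x\|=O_P(\tau^j),\qquad\|\hat x-x\|_*=O_P(\eta\tau^j).
$$
The constructions below take place on events whose probability tends to one.

### B.3 Removing the large eigenvalues

**Lemma S5 (Exact cancellation).** *There are $w_1,\dots,w_s\in\mathcal E$, determined by $P$, $L$ and $A_{LL}$, with $\|w_a\|=O_P(1)$, for which the following hold.*

*(i) The vectors $y_a=Mw_a/\mu_a$ satisfy $u_b^\top y_a=\delta_{ab}$ for $a,b\le s$, and $\|y_a-u_a\|=o_P(1)$.*

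*(ii) Every $\mathcal V_j$, $0\le j\le k$, contains a vector $\hat y_a$ that tracks $y_a$ at order 0.*

*(iii) Suppose that $x\perp u_1,\dots,u_s$ is tracked at order $j$ by a vector of $\mathcal V_j$. Then it is tracked at order $j$ by a vector of $\mathcal V_j$ that is orthogonal to $u_1,\dots,u_s$.*

*Proof.* The matrix $P_{LL}$ has at most $2r$ positive eigenvalues and none below $-\nu$. By (1) and Weyl's inequality, all eigenvalues of $A_{LL}$ other than the largest $2r$ are $O_P(\nu\tau)$ in absolute value. Let $\Pi_{\mathcal E}$ be the orthogonal projection onto $\mathcal E$. Using (1) again,
$$
\|(\Pi_L-\Pi_{\mathcal E})M\Pi_L\|=O_P(\tau).
$$
By (S7) and Lemma S4(i),
$$
\|MJ_Lu_a-\mu_au_a\|\le\|\bar M\|^{1/2}\|J_Lu_a-u_a\|_*=O_P(\sqrt n\,\eta^2)=O_P(\tau).
$$
For $a,b\le s$, these two bounds give $\|(\Pi_L-\Pi_{\mathcal E})u_a\|=o_P(1)$ and $u_b^\top J_Lu_a=\delta_{ab}+o_P(1)$. So the inner products of the vectors $(k+3)\Pi_{\mathcal E}u_a$ with the $u_b$ form a matrix $I+o_P(1)$. Inverting it gives $w_a\in\mathcal E$ with $u_b^\top w_a=\delta_{ab}$ and $\|w_a\|=O_P(1)$.

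The eigenvalues that are not large are $O(\tau)$. Hence $\|y_a-u_a\|=O_P(\tau/\mu_a)$, which proves (i). By (S7) we also have $\|y_a\|_*^2=O_P(\mu_a)$.

For (ii), take $\hat y_a=J_{B_j}Aw_a/(\nu\mu_a)$ and apply both parts of Lemma S4.

For (iii), put $\ell_b(e)=\sqrt{\mu_b}\,u_b^\top e=\mu_b^{-1/2}u_b^\top Me$ for $b\le s$. By (S7), $|\ell_b(e)|\le2\|e\|_*$ for large $n$. Therefore $\ell_b(\hat y_a/\sqrt{\mu_a})=\delta_{ab}+O_P(\eta)$, and the given tracking vector has $\ell_b(\hat x)=O_P(\eta\tau^j)$. There are thus coefficients $\gamma_a=O_P(\eta\tau^j)$ for which every $\ell_b$ vanishes on
$$
\hat x-\sum_{a\le s}\gamma_a\hat y_a/\sqrt{\mu_a}.
$$
Each $\hat y_a/\sqrt{\mu_a}$ is $O_P(1)$ in both $\|\cdot\|$ and $\|\cdot\|_*$. So this vector still tracks $x$ at order $j$. ∎

Define $w'_a$ and $y'_a$ from $\mathcal E'$ in the same way.

### B.4 A starting vector

Let $z$ be the bottom unit eigenvector of $M$. Its eigenvalue is at most $-c$.

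**Lemma S6 (Products reach the negative direction).** *There is a random $x\in\mathcal F$, orthogonal to $u_1,\dots,u_s$, with $\|x\|=O_P(1)$ and $(z^\top x)^2\ge c/d^2-o_P(1)$. Every $\mathcal V_j$, $0\le j\le k$, contains a vector that tracks $x$ at order 0.*

*Proof.* We have $z^\top Hz\ge c\nu$, and $S\odot S\succeq2H$ by Schur's theorem. Also $P\odot P-S\odot S$ has entries $O(\rho^3)$. So for large $n$,
$$
\sum_{a,b}\mu_a\mu_b\langle z,u_a\odot u_b\rangle^2=\nu^{-2}z^\top(P\odot P)z\ge c/\nu .
$$
Fix a term that is at least $c/(d^2\nu)$, with $|\mu_a|\ge|\mu_b|$. Applying (S7) to $u_a$ and a coordinate vector gives $\mu_a^2\|u_a\|_\infty^2\le2\eta^2(|\mu_a|+2)$. Hence
$$
\frac c{d^2\nu}\le|\mu_a\mu_b|\,\|u_a\|_\infty^2\le2\eta^2(|\mu_b|+2).
$$
Since $\nu\eta^2=\rho$, both $\mu_a$ and $\mu_b$ have order $1/\rho$. They are therefore positive and large. Since both are at most $1/\rho$,
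$$
\langle z,\sqrt n\,u_a\odot u_b\rangle^2\ge c/d^2 .
$$

The rows of $P$ have norm at most $\sqrt n\rho$. So $u_a,u_b,y_a,y'_b$ all have supremum norm $O_P(n^{-1/2})$. By Lemma S5(i), the vector $x'=\sqrt n\,y_a\odot y'_b\in\mathcal F$ is within Euclidean distance $o_P(1)$ of $\sqrt n\,u_a\odot u_b$, and $\|x'\|=O_P(1)$. Consider
$$
\hat x'=\sqrt n\,J_{B_j}\Big(\frac{Aw_a}{\nu\mu_a}\odot\frac{Aw'_b}{\nu\mu_b}\Big)\in\mathcal V_j .
$$
Condition on the folds, $A_{LL}$ and $A_{L'L'}$. At a vertex $i\in B_j$ the two factors are independent, with means $y_a(i)$ and $y'_b(i)$. Their variances are $O_P(\eta^2/n)$, uniformly in $i$. Different vertices are independent. So $\hat x'-J_{B_j}x'$ has independent centred coordinates with variances $O_P(\eta^2/n)$. Its Euclidean norm is $O_P(\eta)$ and its seminorm is $O_P(\eta^2)$. By Lemma S4(i), $\hat x'$ tracks $x'$ at order 0.

Finally, take $x=x'-\sum_{l\le s}(u_l^\top x')y_l$. It is orthogonal to $u_1,\dots,u_s$ and is tracked by $\hat x'-\sum_{l\le s}(u_l^\top x')\hat y_l$. Since $z^\top y_l=o_P(1)$, we have $z^\top x=z^\top x'+o_P(1)$. ∎

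### B.5 Removing the masking eigenvalues

Define
$$
Q(\lambda)=\prod_{\mu_a\text{ masking}}(1-\lambda/\mu_a)=\sum_{i=0}^kq_i\lambda^i ,
$$
padding with zero coefficients if necessary. The masking eigenvalues are bounded away from zero, so the $q_i$ are bounded. Horner's rule sets $Q_0=q_k$ and $Q_j(\lambda)=q_{k-j}+\lambda Q_{j-1}(\lambda)$, so that $Q_k=Q$.

Each $Q_j$ is bounded on $[-1,1]$. It is also bounded at each masking eigenvalue $\mu$, because $Q(\mu)=0$ gives
$$
Q_j(\mu)=-\sum_{i<k-j}q_i\mu^{i-k+j},
$$
which contains only negative powers of $\mu$. So the vectors $h_j=Q_j(M)x$ lie in $\mathcal F$, are orthogonal to $u_1,\dots,u_s$, and have norm $O_P(1)$. The same holds for $Mh_{j-1}=h_j-q_{k-j}x$.

**Lemma S7 (Cost of one multiplication).** *For $0\le j\le k$, some $\hat h_j\in\mathcal V_j$ orthogonal to $u_1,\dots,u_s$ tracks $h_j$ at order $j$.*

*Proof.* The case $j=0$ follows from Lemmas S6 and S5(iii). For $j\ge1$, put $e=\hat h_{j-1}-h_{j-1}$. The vector $J_{B_j}A\hat h_{j-1}/\nu$ lies in $\mathcal V_j$ and equals
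$$
J_{B_j}Mh_{j-1}+J_{B_j}Me+J_{B_j}(A-P)\hat h_{j-1}/\nu .
$$
The first term tracks $Mh_{j-1}$ at order 0, by Lemma S4(i). The third tracks zero at order $j$, by Lemma S4(ii) applied to $\mathcal V_{j-1}$.

For the second term, $Me$ is orthogonal to the large eigenvectors. By (S7),
$$
\|Me\|_*^2\le C\tau\|Me\|^2,\qquad\|Me\|^2\le\|e\|_*\|Me\|_* .
$$
So $\|Me\|\le\sqrt{C\tau}\,\|e\|_*$ and $\|Me\|_*\le C\tau\|e\|_*=O_P(\eta\tau^j)$. Since $Me\in\mathcal F$, Lemma S4(i) shows that the second term also tracks zero at order $j$.

Add $q_{k-j}$ times the vector of $\mathcal V_j$ that tracks $x$, and apply Lemma S5(iii). ∎

### B.6 Power

Expand
$$
h_k^\top Mh_k=\sum_a\mu_aQ(\mu_a)^2(u_a^\top x)^2 .
$$
The large and masking eigenvalues contribute zero. The other positive eigenvalues contribute $o_P(1)$. On the negative axis $Q\ge1$. Lemma S6 therefore gives $h_k^\top Mh_k\le-c^2/d^2+o_P(1)$.

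By (S7), $\|h_k\|_*=O_P(1)$. Lemma S7 and (S8) give $\|\hat h_k-h_k\|_*=o_P(1)$. Hence
$$
\hat h_k^\top M\hat h_k\le-c^2/d^2+o_P(1),\qquad\|\hat h_k\|^2=O_P(\tau^{2k}).
$$
Let $v=\hat h_k/\|\hat h_k\|$, a unit vector of $\mathcal V_k$. By (S8),
$$
\frac{\nu}{\sqrt\rho\,\tau^{2k}}\ge\frac{\sqrt n}{\tau^{2k+1}}\to\infty ,
$$
so $v^\top Pv/\sqrt\rho\to-\infty$ in probability. The bound (S6) also holds under the alternative, and $\mathbb EA\preceq P$. Thus $v^\top Av\le v^\top Pv+O_P(\sqrt\rho)$, and the test rejects with probability tending to one. ∎
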